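# Aligning Networks through Approximate Factors and Bounded Quotients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-factor theorem of Yi, O'Connor, McGoff and Nobel reduces the optimal transition coupling (NetOTC) problem for two networks to the same problem for exact factors of those networks. We remove the factor hypothesis. For approximate factor maps, we bound the error of the reduction using a constant that is best possible for every target network. We then show that every labeled network has a quotient, of size independent of the number of vertices, that can replace it with error $\epsilon$ in all NetOTC problems with label-based costs in $[0,1]$. For aperiodic networks with coupling time at most $T$ and a large number $M$ of labels, the size required is a tower of twos of height $(T-1)/\epsilon+\log^*M$, up to an additive error of 3 in the height.

**Keywords:** network alignment, transition coupling, approximate factor, regularity lemma

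## 1 Introduction

Large networks are often compared by way of smaller ones, obtained by merging vertices that play similar roles. For any method of comparison, one would like to know how much this changes the answer, and how small the merged networks can be.

Yi, O'Connor, McGoff and Nobel [1] studied this question for NetOTC, which aligns two networks by coupling their random walks. Suppose that $f$ and $g$ are factor maps from $G_1$ to $H_1$ and from $G_2$ to $H_2$, and that the cost of a pair $(u,v)$ depends only on $(f(u),g(v))$. Their two-factor theorem [1, Section 5.4] asserts that optimal couplings can be passed between $(G_1,G_2)$ and $(H_1,H_2)$ in both directions. The hypothesis is a system of exact identities between edge weights, and a small perturbation typically destroys it. Approximate factors are treated in [1] only through experiments.

In this paper we remove the hypothesis in two steps. First, we allow maps that violate the factor identities. The optimal cost then changes by at most
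$$\kappa(H_1)\operatorname{def}(f)+\kappa(H_2)\operatorname{def}(g),$$
where $\operatorname{def}$ is the average violation and $\kappa$ is the optimal Markovian coupling time. Neither constant can be lowered, whatever the networks $H_1$ and $H_2$. For the approximate factors used in the experiments of [1], we also give a bound that involves no coupling time.

Second, we assume no factor structure at all. Every labeled network turns out to have a quotient of bounded size that can replace it against all partner networks. Our principal result determines the size required:
$$\log^*N=\frac{T-1}{\epsilon}+\log^*M\pm3 .$$
The lower bound applies to all approximating networks, whether or not they are quotients. With only two labels, the height still has order $T/\epsilon$ when $T\ge\epsilon^{-2}$. No bound at all holds if the coupling time is replaced by the mixing time.

### 1.1 Outline of the Paper

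Section 2 reviews earlier work, and Section 3 gives the necessary background. The results are stated in Section 4. Section 5 contains two examples, one of which shows that the first assertion of the two-factor theorem needs a correction. Section 6 concludes, and all proofs appear in Section 7.

## 2 Related Work

**Factors and transition couplings.** Factor maps are the strong lumpings of Kemeny and Snell [2]. Optimal transition couplings were developed in [3], which proves a triangle inequality and a stability theorem for perturbed kernels. Our Proposition 1 uses the same gluing argument as [1, 3]. Reversible joinings of undirected graphs, and their relation to exact factors, are studied in [4, 5]. Optimal Markovian coupling times are treated by dynamic programming in [6].

**Approximate aggregation.** Approximating a labeled Markov process by limiting depth and rounding probabilities goes back to [7], and our partitions are of this kind. Aggregation and approximate minimization under bisimulation are studied in [8, 9, 10]. Calo et al. [11] compress chains by gradient descent on a discounted transport cost. Bounds for discounted costs, such as those of [8], degenerate as the discount factor tends to one, which is the limit that yields NetOTC [12]. We know of no earlier size bounds for the NetOTC cost.

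**Perturbation of Markov chains.** Wasserstein perturbation and aggregation bounds appear in [13, 14], and the upper bound in Theorem 3(1) adapts the usual argument of that literature. Theorem 3(2) combines O'Cinneide's relative error bound [15] with Kac's formula for remeeting times, which appears in [16].

**Regularity lemmas and filtrations.** Tower lower bounds for Szemerédi's lemma are due to Gowers [17] and to Fox and Lovász [18]. Closest to our setting, Garbe and Hladký [19] prove a lower bound of height $\Omega(\epsilon^{-1/3})$ for partitions of dense graphs with nearly constant degrees between cells. We borrow from these works the use of iterated, well-separated families. Nested distributions and comparisons of two coupled copies come from the theory of filtrations of Vershik and Tsirelson [20, 21]. The finite-field chain in Proposition 9 is modeled on an example of Tsirelson (see [21]). Large gaps between Markovian coupling and mixing were shown in [22].

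## 3 Transition Couplings and Coupling Times

### 3.1 Random Walks and Transition Couplings

All networks are finite, weighted, directed and strongly connected. The random walk on a network leaves a vertex along an edge chosen in proportion to its weight. Unless stated otherwise:

- $G$ has vertex set $U$, kernel $P$, stationary distribution $p$ and stationary walk $X$;
- $H$ has vertex set $A$, kernel $K$, stationary distribution $\pi$ and stationary walk $W$.

We write $P_u=P(\cdot\mid u)$, and $\|\cdot\|$ for total variation distance. The vertices of $G$ split into $\operatorname{per}(G)$ cyclic classes, which the walk visits in rotation. An aperiodic network has a single class.

A *transition coupling* of two or more networks is a stationary Markov chain on the product of their vertex sets in which, given the whole current state, each coordinate moves according to its own kernel. The NetOTC cost $\rho(G_1,G_2)$ is the least expected cost at time zero among transition couplings. A coupling is *$\alpha$-optimal* if its cost is at most $\rho+\alpha$. Its *edge alignment* is its joint law at times 0 and 1. We scale all costs to take values in $[0,1]$.

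The *Markovization* of a stationary process is the stationary Markov chain with the same law at times 0 and 1.

### 3.2 Coupling Times

Call a coupling of two walks with fixed starting points *adapted* if, given the joint past, each walk moves according to its own kernel. Let $\tau(u,u')$ be the least expected meeting time of an adapted coupling of walks on $G$ started at $u$ and $u'$. The *coupling time* of $G$ is
$$\kappa(G)=\max\{\tau(u,u'): u\text{ and }u'\text{ lie in the same cyclic class}\}.$$
It is always finite, since independent walks started in one cyclic class meet in finite expected time.

### 3.3 Labeled Networks

A *labeled network* carries a map $\ell$ from its vertices to a finite set. For two networks with labels in the same set, define
$$\Delta(G,H)=\min\ \mathbb P\big(\ell(X_0)\ne\ell(W_0)\big),$$
where the minimum is over transition couplings. This quantity measures how well one network can replace the other.

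**Proposition 1.** *Let $G_i$ and $H_i$ have labels in $L_i$ for $i=1,2$, and let $c:L_1\times L_2\to[0,1]$ be a cost on labels. Put $\delta=\Delta(G_1,H_1)+\Delta(G_2,H_2)$.*

1. *Every transition coupling $(X,Y)$ of $G_1,G_2$ is a marginal of a transition coupling $(X,Y,W,Z)$ of $G_1,G_2,H_1,H_2$ in which the labels of $(X_0,Y_0)$ and $(W_0,Z_0)$ differ with probability at most $\delta$.*
2. *The Markovization of $(W,Z)$ is a transition coupling of $H_1,H_2$. It is $2\delta$-optimal if $(X,Y)$ is optimal.*
3. *$|\rho(G_1,G_2)-\rho(H_1,H_2)|\le\delta$.*

*The same statements hold with the two pairs exchanged.*

Equality holds in part 3 when $G_2=H_2=H_1$ and $c$ is the zero-one cost. Thus $\Delta(G,H)$ is exactly the largest error that can result from replacing $G$ by $H$.

## 4 Factor Theorems for NetOTC

### 4.1 Approximate Factor Maps

For a map $f:U\to A$, let $fP_u$ be the image of $P_u$ under $f$. In this notation, $f$ is a factor map when $fP_u=K_{f(u)}$ for every $u$.

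**Definition 2.** The *defect* of $f$ is
$$\operatorname{def}(f)=\sum_u p(u)\,\|fP_u-K_{f(u)}\|.$$
We call $f$ an *$\eta$-approximate factor map* if $|fP_u(a)-K_{f(u)}(a)|\le\eta K_{f(u)}(a)$ for all $u$ and $a$. We say that $f$ is *in phase* if, for each edge $(u,u')$ of $G$, the cyclic class of $f(u')$ follows that of $f(u)$.

The approximate factors of [1, Appendix A.4] are $\eta$-approximate in this sense, and every $\eta$-approximate factor map is in phase. If $H$ is aperiodic, then every map is in phase.

Write $\Delta_f$ for $\Delta(G,H)$ when $G$ is labeled by $f$ and $H$ by the identity.

**Theorem 3.** *Let $f:U\to A$ be in phase.*

1. *We have $\tfrac12\operatorname{def}(f)\le\Delta_f\le\kappa(H)\operatorname{def}(f)$.*
2. *If $f$ is an $\eta$-approximate factor map, then $\Delta_f\le3\eta/\min_a\pi(a)$.*
3. *For every $H$, the number $\kappa(H)$ is the least non-negative constant for which the upper bound in part 1 holds for all $G$ and $f$.*

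The constants depend only on $H$. If $\pi$ is uniform, part 2 gives $\Delta_f\le3|A|\eta$, however slowly the two walks mix.

**Corollary 4.** *Let $f$ and $g$ be in-phase vertex maps from $G_1$ to $H_1$ and from $G_2$ to $H_2$. Give $(H_1,H_2)$ a cost $c$, and give $(G_1,G_2)$ the cost $c(f(u),g(v))$. Put*
$$\delta=\Delta_f+\Delta_g\le\kappa(H_1)\operatorname{def}(f)+\kappa(H_2)\operatorname{def}(g).$$
*Then $|\rho(G_1,G_2)-\rho(H_1,H_2)|\le\delta$, and the following hold in total variation.*

1. *The image under $(f,g)$ of an optimal edge alignment of $G_1,G_2$ is within $2\delta$ of a $2\delta$-optimal edge alignment of $H_1,H_2$. It is within $C\delta$ of an optimal one, where $C$ depends only on $H_1$, $H_2$ and $c$.*
2. *Every optimal edge alignment of $H_1,H_2$ is within $2\delta$ of the image of a $2\delta$-optimal edge alignment of $G_1,G_2$. If $\delta=0$, every optimal transition coupling of $H_1,H_2$ is, as a process, the image of one of $G_1,G_2$.*

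The case $\delta=0$ is the two-factor theorem, with its first assertion stated for edge alignments. Section 5.1 shows why that assertion must be modified.

### 4.2 Networks without Factors

Let $\mathcal P$ be a partition of $U$ such that the label is constant on each cell. The *quotient* $G/\mathcal P$ has the cells as vertices. The weight from one cell to another is the total weight of the edges from the first to the second. Quotients inherit labels, and quotients of undirected networks are undirected.

Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(i+1)=2^{\operatorname{tow}(i)}$, and let $\log^*x=\min\{i:\operatorname{tow}(i)\ge x\}$.

**Theorem 5.** *Let $T\ge2$ and $0<\epsilon\le1/2$. Every network $G$ with $\kappa(G)\le T$ and at most $M$ labels has a quotient $G/\mathcal P$ with $\Delta(G,G/\mathcal P)\le\epsilon$ and*
$$\log^*|\mathcal P|\le\frac{T-1}{\epsilon}+2+\log^*\!\big((T/\epsilon)^4M\operatorname{per}(G)\big).$$
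*Moreover, $|\mathcal P|$ is at most the number of vertices of any label-preserving exact factor of $G$.*

Together with Proposition 1, this gives a two-factor theorem with no factor hypothesis.

**Corollary 6.** *Let $G_1,G_2$ be any labeled networks, and let $H_1,H_2$ be their quotients from Theorem 5. For every cost on labels,*
$$|\rho(G_1,G_2)-\rho(H_1,H_2)|\le2\epsilon.$$
*Every optimal transition coupling of either pair transfers, as in Proposition 1, to a $4\epsilon$-optimal transition coupling of the other.*

Each quotient is built without reference to the partner network or the cost. The transfer here goes through a coupling of $G_i$ and $H_i$ that nearly preserves labels. It need not follow the quotient map.

### 4.3 The Optimal Size

Let $N(T,\epsilon,M)$ be the least $N$ with the following property: for every aperiodic network $G$ with $\kappa(G)\le T$ and at most $M$ labels, some labeled network $H$ with at most $N$ vertices satisfies $\Delta(G,H)\le\epsilon$.

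**Theorem 7.** *Let $T\ge2$ be an integer, let $0<\epsilon\le1/2$, and suppose that $\log_2M\ge(T/\epsilon)^5$. Then*
$$\Big|\log^*N(T,\epsilon,M)-\frac{T-1}{\epsilon}-\log^*M\Big|\le3 .$$

Thus quotients are essentially as efficient as arbitrary networks. A tower of height $1/\epsilon$ is needed even when $T=2$, although the extremal walk then forgets its starting point after two steps.

The order of the height does not depend on having many labels.

**Proposition 8.** *Let $0<\epsilon\le1/40$ and $T\ge\epsilon^{-2}$. There is a network $G$ with two labels, $\kappa(G)\le T$ and $\operatorname{per}(G)\le T$, such that every $N$-vertex network $H$ with $\Delta(G,H)\le\epsilon$ satisfies $\log^*N\ge T/(240\epsilon)$.*

Finally, the coupling time cannot be replaced by the mixing time.

**Proposition 9.** *There is a finite label set with the following property. For every $N$, some network $G$ with these labels satisfies $\max_u\|P^2(\cdot\mid u)-p\|\le1/8$, yet $\Delta(G,H)\ge2/5$ for every network $H$ with at most $N$ vertices.*

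## 5 Examples

### 5.1 A Projection That Is Not Markov

Let $\xi_t$ be independent fair bits, and put $X_t=(\xi_{t-1},\xi_t)$ and $Y_t=\xi_t\oplus\xi_{t-2}$. Then $(X,Y)$ is a transition coupling of a de Bruijn network and the complete two-vertex network with loops. It is optimal for a constant cost.

The last-bit map $f$ and the identity map $g$ are factor maps. The pair $(f(X_t),g(Y_t))$ carries the same information as $(\xi_t,\xi_{t-2})$. Its values at times $t$ and $t+1$ are independent, whereas its values at times $t-1$ and $t+1$ share a bit. The projected process is therefore not Markov, and so is not a transition coupling, contrary to the first assertion of the two-factor theorem. Its Markovization is an optimal transition coupling, by Corollary 4.

### 5.2 Extremal Networks

Fix integers $k\ge m\ge1$ and $b\ge2$, and put $q=6b$. Starting from a finite set $\Theta_0$, let $\Theta_j$ be a largest family of functions $\Theta_{j-1}\to\{1,\dots,q\}$ in which any two agree on at most a fraction $1/b$ of their domain. Put $\Theta=\Theta_0\times\dots\times\Theta_k$. For $z,w\in\Theta$, define the *message*
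$$\sigma(z,w)=\big(w_0,\ z_1(w_0),\ z_2(w_1),\ \dots,\ z_k(w_{k-1})\big).\tag{1}$$

Let $\xi_t$ be independent and uniform on $\Theta$, and write $\sigma_t=\sigma(\xi_{t-1},\xi_t)$. Our network is the unweighted de Bruijn network on $\Theta^{m+1}$, with walk and labels
$$X_t=(\xi_{t-m},\dots,\xi_t),\qquad \ell(X_t)=(\sigma_{t-m+1},\dots,\sigma_t).$$
It is aperiodic. Two walks given the same new symbols meet within $m+1$ steps, so $\kappa\le m+1$.

Suppose that two walks differ in coordinate $j$ of their latest symbols. To keep their next messages equal, they must almost always differ in coordinate $j-1$ of their next symbols. After $k$ steps the difference reaches coordinate 0, and it then stays in the label for $m$ steps. Section 7.4 turns this observation into a lower bound of nearly $m/k$.

## 6 Conclusion

The reduction of NetOTC to smaller networks does not require exact factors. The coupling time of the target gives the sharp error for a prescribed vertex map. The coupling time of the original network governs how far it can be compressed when no map is prescribed.

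Our lower bounds on size use directed networks. We have not determined the height for undirected networks, or for a fixed label set and fixed $T$ as $\epsilon\to0$.

## 7 Proofs

For a non-negative function $h$ on a product of finite sets, let $\mathcal W_h(\mu,\nu)$ be the least expectation of $h$ over couplings of $\mu$ and $\nu$. If $h(x,z)\le h_1(x,y)+h_2(y,z)$ for all $x,y,z$, then gluing optimal couplings gives
$$\mathcal W_h(\mu,\nu)\le\mathcal W_{h_1}(\mu,\mu')+\mathcal W_{h_2}(\mu',\nu).\tag{2}$$

Put $\tau_0=0$ and $\tau_{n+1}(u,u')=\mathbb I(u\ne u')+\mathcal W_{\tau_n}(P_u,P_{u'})$. By induction and (2), these form an increasing sequence of pseudometrics. The number $\tau_n(u,u')$ is the least expected number of disagreements at times $0,\dots,n-1$ under an adapted coupling. Since walks can be kept together once they meet, $\tau_n\le\tau$.

On pairs in a common cyclic class, $\lim\tau_n$ is a finite fixed point of the recursion. Under the minimizing one-step couplings it drops by one in expectation at each step before the walks meet, so it bounds their expected meeting time. Hence $\lim\tau_n=\tau$. In particular, $\tau$ is a metric on each cyclic class, and there
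$$\tau(u,u')=\mathbb I(u\ne u')+\mathcal W_\tau(P_u,P_{u'}).\tag{3}$$

Call $S\subseteq U\times A$ *closed* if $(u,a)\in S$ implies $\operatorname{supp}P_u\times\operatorname{supp}K_a\subseteq S$.

**Lemma 10.** *Let $S$ be non-empty and closed. Suppose that $h:S\to\mathbb R$ and $r:U\to\mathbb R$ satisfy*
$$\mathbb I(\ell(u)\ne\ell(a))+\mathcal W_h(P_u,K_a)\le h(u,a)+r(u)\quad\text{on }S,$$
*where $\mathcal W_h$ is defined as above. Then $\Delta(G,H)\le\sum_up(u)r(u)$.*

*Proof.* Choose a minimizing coupling at each state of $S$, and choose a stationary distribution on $S$ for the resulting kernel. Its marginals are stationary for $P$ and $K$, so they equal $p$ and $\pi$. Integrating the inequality against this distribution cancels the terms involving $h$. ∎

### 7.1 Results on Gluing

*Proof of Proposition 1.* Let $\Xi$ be a transition coupling of several networks, with kernel $R_1$, stationary law $\lambda_1$ and a coordinate $X$. Let $(X,W)$ be a transition coupling with kernel $R_2$ and stationary law $\lambda_2$. Writing $u,u'$ for the $X$-coordinates of $s,s'$, define
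$$R(s',a'\mid s,a)=\frac{R_1(s'\mid s)\,R_2(u',a'\mid u,a)}{P(u'\mid u)},\tag{4}$$
with $0/0=0$. Summing over $a'$ gives $R_1$. Summing over the $s'$ with a given coordinate $u'$ gives $R_2$.

Start this chain from $\lambda_1(s)\lambda_2(u,a)/p(u)$. Its law at every time has marginals $\lambda_1$ and $\lambda_2$. A limit point of the Cesàro averages of these laws is stationary and has the same marginals. We thus obtain a transition coupling having both given processes as marginals.

Use this construction twice, to attach to $(X,Y)$ couplings that attain $\Delta(G_1,H_1)$ and $\Delta(G_2,H_2)$. A union bound gives part 1.

The law of $(W_1,Z_1)$ given $(W_0,Z_0)$ is an average of couplings of the corresponding rows. The Markovization is therefore a transition coupling, and its cost is within $\delta$ of that of $(X,Y)$. Applying this in both directions gives part 3, and the rest of part 2 follows. ∎

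The lower bounds use two copies of $X$ attached to the same $W$.

**Lemma 11.** *Let $(X,W)$ be a transition coupling of $G$ and $H$ with kernel $R$, and suppose that $|A|\le N$. Consider a Markov chain $(X,W,X')$ with kernel*
$$\frac{R(u_1,a_1\mid u,a)\,R(u_1',a_1\mid u',a)}{K(a_1\mid a)}.$$

1. *Given the past of the triple, each of $X$ and $X'$ moves according to $P$. For any function $\psi$ on $U$, the conditional probability that $\psi(X_{t+1})=\psi(X'_{t+1})$ is at most $N\max_yP_{X_t}(\psi=y)$.*
2. *The triple can be made stationary, with both $(X,W)$ and $(X',W)$ having the given law.*
3. *Suppose instead that at some time $t_0$ the pair $(X_{t_0},W_{t_0})$ has its stationary law and $X'_{t_0}=X_{t_0}$. From then on, $X$ and $X'$ are conditionally independent and identically distributed given $X_{t_0}$ and the path of $W$.*

*Proof.* The first claim follows by summing the kernel. Let $r(y,a_1)$ and $r'(y,a_1)$ be the conditional laws of $(\psi(X_{t+1}),W_{t+1})$ and $(\psi(X'_{t+1}),W_{t+1})$. The probability in part 1 is
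$$\sum_{a_1}\sum_y r(y,a_1)\frac{r'(y,a_1)}{K(a_1\mid W_t)}\le\sum_{a_1}\max_yr(y,a_1)\le N\max_yP_{X_t}(\psi=y).$$

Part 2 is construction (4), with $W$ as the shared coordinate.

For part 3, note that $R(u_1,a_1\mid u,a)/K(a_1\mid a)$ is a stochastic kernel from $u$ to $u_1$ for each edge $(a,a_1)$. Factoring the path probabilities shows that, given $X_{t_0}$ and $W$, the processes $X$ and $X'$ are independent chains with these kernels. ∎

### 7.2 Results on Approximate Factor Maps

*Proof of Theorem 3.* In this proof $\tau$ refers to $H$, and $\kappa=\kappa(H)$. Let $S$ consist of the pairs $(u,a)$ for which $f(u)$ and $a$ lie in the same cyclic class. It is closed because $f$ is in phase. For $h(u,a)=\tau(f(u),a)$, relations (2) and (3) give
$$\mathcal W_h(P_u,K_a)=\mathcal W_\tau(fP_u,K_a)\le\mathcal W_\tau(fP_u,K_{f(u)})+h(u,a)-\mathbb I(f(u)\ne a).$$
By Lemma 10,
$$\Delta_f\le\sum_up(u)\,\mathcal W_\tau(fP_u,K_{f(u)}).\tag{5}$$

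*Part 1.* The measures $fP_u$ and $K_{f(u)}$ are supported on one cyclic class. A maximal coupling gives $\mathcal W_\tau(fP_u,K_{f(u)})\le\kappa\|fP_u-K_{f(u)}\|$, which proves the upper bound. For a coupling attaining $\Delta_f$,
$$\operatorname{def}(f)\le\mathbb P(f(X_0)\ne W_0)+\mathbb E\|fP_{X_0}-K_{W_0}\|\le\mathbb P(f(X_0)\ne W_0)+\mathbb P(f(X_1)\ne W_1)=2\Delta_f.$$

*Part 2.* Put $n=|A|$ and $\pi_*=\min_a\pi(a)$. We may assume that $\eta<\pi_*/3\le1/(3n)$. Define
$$J(a)=\sum_{a',a''}K_a(a')K_a(a'')\tau(a',a'').$$
Fix $u$, put $a=f(u)$, and write $fP_u=(1+r)K_a$. Then $|r|\le\eta$, and $r$ has mean zero under $K_a$. If $\phi$ is 1-Lipschitz for $\tau$, then
$$\sum_{a'}K_a(a')r(a')\phi(a')=\frac12\sum_{a',a''}K_a(a')K_a(a'')\big(r(a')-r(a'')\big)\big(\phi(a')-\phi(a'')\big)\le\eta J(a).$$
Kantorovich duality gives $\mathcal W_\tau(fP_u,K_a)\le\eta J(a)$.

The number $J(a)$ is at most the expected return time to the diagonal of two independent walks started at $(a,a)$. Kac's formula for the stationary law $\pi\otimes\pi$ gives $\sum_a\pi(a)^2J(a)\le1$. Hence $\sum_a\pi(a)J(a)\le1/\pi_*$.

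As $\eta<1$, the image of $f$ is closed under $K$, so $f$ is onto. The law $fp$ is stationary for the kernel $\mathbb P(f(X_1)=a'\mid f(X_0)=a)$, whose entries lie between $1-\eta$ and $1+\eta$ times those of $K$. By the Markov chain tree theorem, each stationary probability is proportional to a sum of products of $n-1$ kernel entries. Therefore
$$fp(a)\le\Big(\frac{1+\eta}{1-\eta}\Big)^{n-1}\pi(a)\le e^{2/3}\pi(a)\le2\pi(a).$$
Substituting in (5) gives $\Delta_f\le2\eta/\pi_*$.

*Part 3.* Assume that $\kappa>0$, and choose $a_1,a_2$ in one cyclic class with $\tau(a_1,a_2)=\kappa$. Choose a vertex $s$ and a number $\theta$ with $0<\theta<K_s(a_1)$. Obtain $P$ from $K$ by moving mass $\theta$ in row $s$ from $a_1$ to $a_2$, and let $f$ be the identity. The new network is strongly connected, $f$ is in phase, and $\operatorname{def}(f)=\theta p(s)$.

The test function $\tau(a_1,\cdot)$ shows that $\mathcal W_\tau(P_s,K_s)=\theta\kappa$. By (2) and (3), on $S$ we have
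$$\mathcal W_\tau(P_u,K_a)\ge\tau(u,a)-\mathbb I(u\ne a)+\theta\kappa\,\mathbb I(u=s)\big(1-2\,\mathbb I(a\ne s)\big).$$
Since $S$ is closed and the cost equals one outside it, some optimal coupling has its stationary law $\lambda$ supported on $S$. By stationarity, the $\lambda$-mean of the left side is at most that of $\tau$. Hence $\Delta_f\ge\theta\kappa(p(s)-2\Delta_f)$, that is,
$$\Delta_f\ge\frac{\kappa\operatorname{def}(f)}{1+2\theta\kappa}.$$
Let $\theta\to0$. ∎

*Proof of Corollary 4.* Apply Proposition 1, with a union bound over times 0 and 1. Two claims remain.

First, the edge alignments of $H_1,H_2$ form a polytope, because stationarity and the transition coupling condition are linear in the two-step law. If all its extreme points are optimal, take $C=2$. Otherwise let $\gamma$ be the least positive excess cost of an extreme point. When a $2\delta$-optimal alignment is written as a mixture of extreme points, the non-optimal ones have total weight at most $2\delta/\gamma$. So $C=2+2/\gamma$ suffices.

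Second, if $\delta=0$, then $(W,Z)=(f(X),g(Y))$ almost surely in the fourfold coupling. That chain is then a one-to-one function of $(X,Y)$, so $(X,Y)$ is already Markov. ∎

### 7.3 Existence of Bounded Quotients

*Proof of Theorem 5.* Put $k=\lceil(T-1)/\epsilon\rceil+1$, so that $1/\epsilon\le k\le(T-1)/\epsilon+2\le T/\epsilon$.

*The partition.* Let $\mathcal P_0$ partition $U$ by label and cyclic class. Given $\mathcal P_j$ with $n_j$ cells, obtain $\mathcal P_{j+1}$ by splitting each cell according to the vector
$$\big(\lfloor k^3n_jP_u(C)\rfloor\big)_{C\in\mathcal P_j}.$$
Set $\mathcal P=\mathcal P_k$ and $H=G/\mathcal P$. By induction, each $\mathcal P_j$ consists of unions of fibers of any label-preserving factor map. This proves the last assertion of the theorem.

The entries of the vector sum to at most $k^3n_j$, so it takes at most $2^{(k^3+1)n_j}$ values. Thus $n_{j+1}\le2^{2k^3n_j}$. The numbers $y_j=4k^3n_j$ satisfy $y_{j+1}\le4k^32^{y_j/2}\le2^{y_j}$, whence $\log^*n_k\le k+\log^*y_0$. Since $y_0\le(T/\epsilon)^4M\operatorname{per}(G)$, the size bound follows.

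*Agreement for $k$ steps.* Let $c(u,a)=\mathbb I(\ell(u)\ne\ell(a))$. Define $V_0=0$ and
$$V_{n+1}(u,a)=c(u,a)+\mathcal W_{V_n}(P_u,K_a),$$
so that $0\le V_n\le n$. We claim that if $0\le n\le k$, and the vertex $u$ and the cell $a$ lie in the same cell of $\mathcal P_n$, then
$$V_{n+1}(u,a)\le\frac{n(n+1)}{2k^3}.\tag{6}$$
This is clear for $n=0$. For $n\ge1$, the row $K_a$ is a convex combination of the images of the rows $P_{u'}$ with $u'\in a$. The laws induced on $\mathcal P_{n-1}$ by $P_u$ and $K_a$ are therefore within $k^{-3}$. Couple the rows so that they fall in the same cell of $\mathcal P_{n-1}$ with probability at least $1-k^{-3}$. Failure contributes at most $nk^{-3}$, and (6) follows by induction.

*Arbitrary starting points.* Let $\tau_n$ refer to $G$. Induction and (2) give
$$V_n(u,a)\le\tau_n(u,u')+V_n(u',a)\quad\text{for all }u,u',a.$$
Let $S$ be the closed set of pairs $(u,a)$ such that $a$ lies in the cyclic class of $u$. For $(u,a)\in S$, choose $u'\in a$. By (2), (3) and (6),
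$$\mathcal W_{V_k}(P_u,K_a)\le\mathcal W_{\tau_k}(P_u,P_{u'})+V_{k+1}(u',a)\le T-1+\frac1k\le k\epsilon.$$
Since $V_1=c$, this says that $V_{k+1}\le V_1+k\epsilon$ on $S$.

*A stationary coupling.* Put $h=\min_{1\le n\le k}(V_n-n\epsilon)$. On $S$,
$$c(u,a)+\mathcal W_h(P_u,K_a)\le\epsilon+\min_{2\le n\le k+1}\big(V_n(u,a)-n\epsilon\big)\le\epsilon+h(u,a).$$
The last step holds because the term with $n=k+1$ is at most the term with $n=1$. Lemma 10 gives $\Delta(G,H)\le\epsilon$. ∎

### 7.4 Results on the Optimal Size

We use the following form of the Gilbert–Varshamov bound.

**Lemma 12.** *Let $b\ge2$ be an integer, let $q=6b$, and let $S$ be a non-empty finite set.*

1. *There are at least $2^{|S|/b}$ functions $S\to\{1,\dots,q\}$, any two of which agree on at most $|S|/b$ points.*
2. *If $|S|\ge q$, there are at least $2^{|S|/(2qb)}$ subsets of $S$ of size $\lfloor|S|/q\rfloor$, any two of which share at most a fraction $1/b$ of their elements.*

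*Proof.* Put $r=\lfloor|S|/b\rfloor+1$. A random function agrees with a given one on at least $r$ points with probability at most $\binom{|S|}{r}q^{-r}\le(e/6)^r\le2^{-r}$. A maximal family therefore has at least $2^r$ members. For part 2, embed $\{1,\dots,\lfloor|S|/q\rfloor\}\times\{1,\dots,q\}$ in $S$ and take the graphs of the functions from part 1. ∎

*Proof of Theorem 7.* Put $x=T/\epsilon\ge4$. The upper bound follows from Theorem 5, since $x^4M\le M^2\le2^M$.

*Parameters.* For the lower bound, take the network $G$ of Section 5.2 with
$$m=T-1,\qquad k=\lfloor m/\epsilon\rfloor-1,\qquad b=2m^k(k+1)^3,\qquad|\Theta_0|=s=\lfloor M^{1/x^2}\rfloor.$$
Then $m\le k\le x-1$ and $q=6b\le x^{k+5}\le x^{2x}\le2^{x^2}$. Consequently $s\ge q^2$, and the number of labels is at most $(sq^k)^m\le s^{x^2}\le M$.

Put $y_j=|\Theta_j|/(2b)$, so that $y_0\ge\sqrt s\ge2b$. By Lemma 12 and induction,
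$$y_j\ge2^{2y_{j-1}}/(2b)\ge2^{y_{j-1}}.$$
With $\mu=\log_2M\ge x^5\ge4^5$, we have $s\ge2^{\mu^{3/5}-1}\ge\mu^2$. Hence $y_1\ge M$, and
$$\log^*y_k\ge k-1+\log^*M\ge\frac{T-1}{\epsilon}-3+\log^*M.$$
It suffices to show that $\Delta(G,H)>\epsilon$ whenever $H$ has $N\le|\Theta_k|/b$ vertices.

*Two copies rarely produce the same messages.* Let $(X,W)$ attain $\Delta(G,H)$, with time indexed from $-1$. Construct $X'$ as in Lemma 11(3) with $t_0=-1$, and mark its symbols and messages with primes. For $0\le t\le k$, let $E_t$ be the event that $\xi_t$ and $\xi_t'$ differ in coordinate $k-t$. By Lemma 11(1),
$$\mathbb P(E_0^c)\le N/|\Theta_k|\le1/b.$$

Let $1\le t\le k$. On $E_{t-1}$, coordinate $k-t+1$ of $\xi_{t-1}$ and of $\xi_{t-1}'$ gives two distinct functions on $\Theta_{k-t}$. If also $E_t$ fails and $\sigma_t=\sigma_t'$, then by (1) these functions agree at coordinate $k-t$ of $\xi_t$. That coordinate is uniform given the past of the triple. Hence
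$$\mathbb P\big(E_{t-1}\cap E_t^c\cap\{\sigma_t=\sigma_t'\}\big)\le1/b.$$
Finally, $E_k$ implies $\sigma_k\ne\sigma_k'$. Writing $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_k)$, we conclude that
$$\mathbb P(\boldsymbol\sigma=\boldsymbol\sigma')\le\frac{k+1}{b}.\tag{7}$$

*Long runs of disagreement.* Call a time $i$ *covered* if $\ell(X_t)=\ell(W_t)$ for some $t\in\{i,\dots,i+m-1\}$. In that case $\sigma_i$ is one of at most $m$ values that can be read from the labels of $W$. Let $\zeta$ be the probability that $1,\dots,k$ are all covered. On this event, $\boldsymbol\sigma$ belongs to a list $\Lambda$ of at most $m^k$ words determined by $W$.

Let $\mathcal G$ be the $\sigma$-field generated by $X_{-1}$ and $W$. Lemma 11(3) and the Cauchy–Schwarz inequality give
$$\mathbb P(\boldsymbol\sigma=\boldsymbol\sigma')=\mathbb E\sum_v\mathbb P(\boldsymbol\sigma=v\mid\mathcal G)^2\ge m^{-k}\,\mathbb E\big[\mathbb P(\boldsymbol\sigma\in\Lambda\mid\mathcal G)^2\big]\ge m^{-k}\zeta^2.$$
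By (7) and the choice of $b$, we obtain $\zeta<1/(k+1)$.

Let $r_i$ be the probability that $i$ is the first positive time that is not covered. Stationarity gives $r_1\ge r_2\ge\cdots$, and $r_1+\dots+r_k=1-\zeta$. If one of the times $1,\dots,m$ is not covered, then the labels disagree at time $m$. Therefore
$$\Delta(G,H)\ge r_1+\dots+r_m\ge\frac mk(1-\zeta)>\frac m{k+1}\ge\epsilon.\qquad∎$$

*Proof of Proposition 8.* Put $k=\lfloor1/(40\epsilon)\rfloor$, $m=\lfloor T/2\rfloor$, $b=4km$ and $q=6b$. Then $m\ge800k^2$ and $km\ge T/(240\epsilon)$.

*The alphabets.* Let $|\Theta_0|=q^4$. For $j=1,\dots,k$, let $S_{j,1}$ be a family of functions on $\Theta_{j-1}$ from Lemma 12(1). Let $S_{j,i+1}$ be a family of subsets of $S_{j,i}$ from Lemma 12(2), and put $\Theta_j=S_{j,m}$. Each of these $km$ steps turns a set of size $q^2y$, with $y\ge q^2$, into one of size at least $2^{2y}\ge q^22^y$. Hence $|\Theta_k|\ge4\operatorname{tow}(km)$.

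There are $q^{k+4}$ possible messages (1), and $m\ge800k^2$ implies $q^{k+4}\le e^{m/8}$. By Hoeffding's inequality, a maximal set of binary words of length $m$ with pairwise Hamming distance at least $m/4$ has at least $e^{m/8}$ members. Assign distinct words from such a set to the messages.

*The network.* The walk proceeds in rounds of length $m$. A round begins with a fresh uniform element of $\Theta_0\times\dots\times\Theta_k$. In each of the next $m-1$ steps, every coordinate $j\ge1$ is replaced by a uniform element of itself. These coordinates end as functions $z_j\in S_{j,1}$. The next round then begins with a fresh element $w$, and its message is $\sigma(z,w)$.

A vertex records the position in the round, the message of the round and the current coordinates. At position $i$, its label is bit $i$ of the word assigned to the message. Two walks at the same position meet within $2m$ steps if they make the same choices from the next round onward. Thus there is a unique recurrent class, which we take as $G$. It has period $m$ and $\kappa(G)\le2m$.

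*The lower bound.* Suppose that $H$ has $N\le\operatorname{tow}(km)$ vertices. Apply Lemma 11(3), with $t_0=0$, to a coupling attaining $\Delta(G,H)$. The rounds of $X$ and $X'$ coincide. Let round 0 be the first to begin after time 0, and follow coordinate $k-n$ during round $n$.

At the start of round 0, the followed coordinates are equal with probability at most $N/|\Theta_k|\le1/4$. Within a round, distinct sets yield equal elements with probability at most $1/b$. At the start of a new round, distinct functions yield both equal followed coordinates and equal messages with probability at most $1/b$. If the followed coordinates still differ at the start of round $k$, then the messages of that round differ.

Thus, with probability at least $1-1/4-km/b=1/2$, the messages differ in one of the rounds $1,\dots,k$. This causes at least $m/4$ label disagreements between $X$ and $X'$. These rounds lie in a fixed interval of $(k+1)m$ times, and at each time the labels disagree with probability at most $2\Delta(G,H)$. Hence
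$$\Delta(G,H)\ge\frac1{16(k+1)}\ge\frac1{32k}>\epsilon.\qquad∎$$

*Proof of Proposition 9.* Let $\mathbb F_j$ be a field with $q_j=4^{j+10}$ elements, and choose $k\ge1$ with $q_k\ge200N$. A vertex is a tuple $(z_1,\dots,z_k)$ with $z_j=(s_j,t_j)\in\mathbb F_j^2$, and its label is $z_1$.

For $j<k$, apply Lemma 12(2) with $b=2$. Since $2^{q_j/48}\ge q_{j+1}^2$, we obtain sets $D(z)\subseteq\mathbb F_j$ indexed by $z\in\mathbb F_{j+1}^2$. They have a common size of at least $q_j/24$, and any two share at most half their elements.

In one step, draw $x_1,\dots,x_k$ independently. For $j<k$, draw $x_j$ uniformly from $D(z_{j+1})$ with probability $\alpha_j=2^{-j-6}$, and otherwise uniformly from $\mathbb F_j$. Draw $x_k$ uniformly from $\mathbb F_k$. Then replace each $z_j$ by $(x_j,s_jx_j+t_j)$.

*Mixing.* Two uniform draws $x,x'$ take $(s,t)$ to $(x',x(x'+s)+t)$. Given $x'\ne-s$, the second entry is uniform. It follows that every vertex can be reached in three steps. It also follows that each row of $P^2$ is within $2\sum_j\alpha_j+\sum_j1/q_j\le1/16$ of the uniform law. The same is true of their mixture $p$, which gives the mixing bound.

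*The lower bound.* Apply Lemma 11(2) to a coupling attaining $\Delta(G,H)$, and let $E_j$ be the event that $z_j\ne z_j'$. Two distinct lines share at most one point, and every atom of $x_j$ has mass at most $24/q_j$. From any state in $E_j$, the triple therefore leaves $E_j$ with probability at most $24/q_j$.

On $E_{j+1}$, the laws of $x_j$ and $x_j'$ are at distance at least $\alpha_j/2$. From $E_{j+1}\setminus E_j$, the triple therefore enters $E_j$ with probability at least $\alpha_j/2$. By stationarity the flows into and out of $E_j$ are equal, so
$$\mathbb P(E_{j+1}\setminus E_j)\le\frac{48}{\alpha_jq_j}=48\cdot2^{-j-14}.$$
These bounds sum to less than $1/200$. By Lemma 11(1), $\mathbb P(E_k^c)\le N/q_k\le1/200$. Hence $2\Delta(G,H)\ge\mathbb P(E_1)\ge0.99$. ∎
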